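# The Cost of Sending Parameters First in Two-Pass MDL Context Tree Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-pass compressor describes the parameters of its model before the data, so that the data can be coded in parallel. We ask how many bits this must cost in the worst case, relative to the serial Krichevsky–Trofimov code for the same binary context tree. For $K$ states and length-$N$ inputs, one vector quantizer, which never describes how often the states occur, loses at most $2\log K+\log\log N+\log\log(K\log N)+O(1)$ bits in total. For $4\le K\le N^{1/25}$, we construct a tree with at most $K$ states on which every quantizer loses at least $2\log K+\log\log N-O(1)$ bits. On the same tree and for large $N$, the best state-by-state quantizer with $L$ levels loses order $K(\log\log N+(\log N)/L)$ bits. For Markov chains of fixed order, the optimal loss as $N\to\infty$ is $\frac32\log K+O(\log\log K)$ bits. The near-optimal vector quantizers are not efficient, but an explicit and efficient one loses at most $\log\log N+O(K)$ bits.

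## I. Introduction

### A. Motivation

The parallel two-pass minimum description length (PTP-MDL) algorithm of Krishnan and Baron [1] sends a context tree and its quantized parameters in a header. It then codes $B$ blocks of the input in parallel. A serial semi-predictive encoder sends no parameters. It learns them while coding, and pays about $\frac12\log n_s$ bits for a state $s$ that occurs $n_s$ times. The number $n_s$ is called the *population* of $s$.

The header loses to the serial encoder in two ways. First, the scalar quantizer used in [1] wastes 1.047 bits per state even at the right resolution. Second, the right resolution depends on $n_s$, which the decoder does not know when it reads the header.

Krishnan and Baron note that describing the populations may take extra bits, and they adopt a 2-level quantizer as a compromise. They suggest vector quantization as an improvement and leave multi-level quantizers for future work. We determine how far both ideas can go.

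### B. Related work

Baron, Bresler, and Mıhçak [4] obtained the loss of 1.047 bits above Rissanen's bound [5] for Bernoulli sequences. Discretizing a smooth parametric family according to its Fisher information is standard in two-part coding [6], [7]. Here that information depends on the unknown populations.

Wallace and Freeman [8] studied lattice quantization of $K$ parameters. Beirami and Fekri [9] showed that two-part codes exceed the average minimax redundancy by at least $\log\sigma_K\approx\frac12\log(\pi K)$ bits asymptotically, where
$$\sigma_K=\Gamma(K/2+1)\,(2e/K)^{K/2}.$$
This is the strongest earlier lower bound that we know. We show that it is not tight in the worst case for any $K\ge2$.

Martinian, Wornell, and Zamir [13] showed in rate-distortion theory that distortion weights known only to the encoder can be as useful as weights known at both ends. Our upper bounds are individual-sequence results in that spirit. The first combines the Poisson construction of Li and El Gamal [10] with random covering followed by repair, in the manner of Rogers [11]. The second uses the sequences of Niederreiter and Xing [15], and resembles compressed static functions [14].

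Our lower bounds adapt the simplex method of Coxeter, Few, and Rogers [12] from equal balls to unequal balls at many scales. They also use the fact that counts in a general context tree have more degrees of freedom than counts in a Markov chain, as studied by Martín, Seroussi, and Weinberger [16].

### C. Contributions

We call the worst-case excess length over the semi-predictive code for the same tree the *penalty*. Our contributions are as follows.

(*i*) Every tree with $K$ states has a quantizer with penalty at most $2\log K+\log\log N+\log\log(K\log N)+O(1)$ (Theorem 1).

(*ii*) An explicit quantizer has penalty at most $\log\log N+O(K)$ (Theorem 2).

(*iii*) For $4\le K\le N^{1/25}$, some tree with at most $K$ states forces a penalty of $2\log K+\log\log N-O(1)$ (Theorem 3). For the four-state tree in Figure 1 of [1], the optimal penalty is $\log\log N+O(1)$.

(*iv*) On these trees, state-by-state quantizers with a bounded number of levels lose $\Omega(K\log N)$ bits. With any number of levels they lose $\Omega(K\log\log N)$ bits (Theorem 4).

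(*v*) For every fixed tree, the penalty as $N\to\infty$ is at least $\frac32\log K-O(1)$. For full trees this is tight up to $\log\log K+O(1)$. The same holds relative to Rissanen's bound (Theorem 5).

Section II gives definitions, Section III constructs the quantizers, and Section IV proves the lower bounds. Section V evaluates the constants, and Section VI concludes.

## II. Two-Pass Coding Preliminaries

### A. Tree sources and semi-predictive codes

We write $\log$ for the base-2 logarithm and assume $N\ge4$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute except in Section IV-D.

A *tree* $\mathcal S$ is a set of $K$ binary strings, called states, such that every semi-infinite past has exactly one suffix in $\mathcal S$. It is *full* if $\mathcal S=\{0,1\}^D$, which is the Markov chain of order $D$.

The input $x\in\{0,1\}^N$ is preceded by a known past of ones. Let $n_s^a$ count the times that state $s$ is followed by symbol $a$, and let $n_s=n_s^0+n_s^1$. For $\theta\in[0,1]^K$,
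$$P_\theta(x)=\prod_s\theta_s^{n_s^1}(1-\theta_s)^{n_s^0}.$$
The maximum likelihood estimate is $\hat\theta_s=n_s^1/n_s$, with $\hat\theta_s=1/2$ if $n_s=0$.

We use the angles $\phi_s\in[0,\pi/2]$ given by $\theta_s=\sin^2\phi_s$ interchangeably with $\theta_s$. Let $\mu$ be the distribution under which the angles are independent and uniform. The semi-predictive code [2], [3] has length $-\log Q(x)$, where
$$Q(x)=\int P_\theta(x)\,d\mu(\theta).$$
We omit the description of $\mathcal S$, which both codes share.

### B. Quantizers and their penalty

A *quantizer* is a countable family of points $\theta^j$ with weights $w_j>0$ such that $\sum_jw_j\le1$. It may depend on $\mathcal S$ and $N$. Its two-pass coding length is
$$l(x)=\min_j\{-\log w_j-\log P_{\theta^j}(x)\}.$$
Its *penalty* is $\max_x\{l(x)+\log Q(x)\}$. Let $\Delta(\mathcal S,N)$ be the infimum of the penalty over all quantizers. Kraft's inequality gives $\Delta\ge0$.

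A quantizer is *scalar* if its points form a Cartesian product and its weights factor as $\prod_sw_s(\theta_s)$. It has *$L$ levels* if each $w_s$ takes at most $L$ values. This includes choosing, by a flag for each state, among $L$ predetermined fixed-length quantizers.

It is convenient to drop the normalization. A *list* is a countable family $(\theta^j,v_j)$ with $v_j>0$, and its *mass* is $\sum_jv_j$. Point $j$ *serves* $x$ if
$$v_jP_{\theta^j}(x)\ge Q(x).$$
This condition depends only on the counts of $x$. By rescaling the weights, $2^{\Delta}$ is the infimum of the masses of lists that serve every $x$.

### C. Estimates for a single state

The ratio $P_\theta(x)/Q(x)$ is a product over states. A state with $a$ ones, $b$ zeros, and $n=a+b$ contributes
$$f_{a,b}(\theta)=\kappa_{a,b}\,e^{-n\,d(\hat\theta\|\theta)},\qquad \kappa_{a,b}=\frac{\pi\, n!\,a^ab^b}{n^n\,\Gamma(a+\frac12)\Gamma(b+\frac12)},$$
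where $d$ is the binary divergence in nats. This function is the $\mathrm{Beta}(a+\frac12,b+\frac12)$ density with respect to $\mu$. Stirling's formula gives
$$c\sqrt{n+1}\le\kappa_{a,b}\le C\sqrt{n+1},\qquad \kappa_{a,b}=\sqrt{\pi n/2}\;e^{O(1/\min(a,b))}, \tag{1}$$
the second for $a,b\ge1$. Comparison with the Bhattacharyya distance gives
$$d(\hat\theta\|\theta)\ge-2\ln\cos(\phi-\hat\phi)\ge(\phi-\hat\phi)^2. \tag{2}$$
The second derivative of $d$ in $\phi$ is $2\sin^2\hat\phi/\sin^2\phi+2\cos^2\hat\phi/\cos^2\phi$. Hence, if $\hat\phi\in[\xi,\frac\pi2-\xi]$ and $|\phi-\hat\phi|\le\xi/2$,
$$d(\hat\theta\|\theta)=2(\phi-\hat\phi)^2\bigl(1+O(|\phi-\hat\phi|/\xi)\bigr). \tag{3}$$

**Bins:** Let $\ell(n)$ be the least integer $\ell$ with $4^\ell\ge n+1$. For any $\ell\ge\ell(n)$, cut $[0,\pi/2]$ into $2^\ell$ bins of equal width $h$. If $\phi$ lies in the middle half of a bin containing $\hat\phi$, then
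$$f_{a,b}(\theta)\ge c\,2^{\ell(n)}. \tag{4}$$
Indeed, $\sin2\phi\ge h/\pi$ and $\sin(\phi+\hat\phi)\le\sin2\phi+h$, so
$$d(\hat\theta\|\theta)\le\frac{(\hat\theta-\theta)^2}{\theta(1-\theta)}=\frac{4\sin^2(\phi-\hat\phi)\sin^2(\phi+\hat\phi)}{\sin^22\phi}\le Ch^2.$$
Thus $nd\le C$, and (4) follows from (1).

## III. Quantizers That Do Not Describe Populations

### A. Overview

The parameters that code $x$ well form a small region whose shape depends on all $K$ populations. The chance that a random point falls in this region depends only on its volume. One random codebook can therefore serve all shapes.

Both quantizers in this section depend only on $K$ and $N$, and they serve all counts whose total is at most $N$. In particular, they apply to the counts of PTP-MDL, which omit the first $D$ symbols of each block. They replace the parameter term $\frac K2\log N$ in Theorem 1 of [1] by $\sum_s\frac12\log(n_s+1)+O(K)$ plus their penalty.

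### B. A near-optimal quantizer

A direct union bound over all counts would cost a second $\log\log N$ term. We avoid it by grouping similar counts.

**Lemma 1.** *For $0<\eta\le1/12$ there is a finite family $\mathcal G$ of nonnegative functions on $(0,1)$ with the following properties.*

1. *Every $f_{a,b}$ with $a+b\le N$ dominates some $g\in\mathcal G$.*
2. *Every $g\in\mathcal G$ has $\int g\,d\mu\ge1-6\eta$ and $\sup g\le C\sqrt N$.*
3. *$\sum_{g\in\mathcal G}1/\sup g\le C\eta^{-2}\log N$.*

*Proof.* Write $(\alpha,\beta)=(a+\frac12,b+\frac12)=(\nu p,\nu(1-p))$. Then $1\le\nu\le N+1$, and by symmetry we may assume $1/(2\nu)\le p\le1/2$.

Cover the range of $\nu$ by $O(\eta^{-1}\log N)$ bands $[\nu_0,\nu_1]$ with $\nu_0\ge1$ and $\nu_1=(1+\eta)\nu_0$. For each band, cut $[1/(2\nu_1),1/2]$ into at most $\sqrt{\nu_1}/\eta$ intervals $[p_0,p_1]$ with
$$\sqrt{p_1}-\sqrt{p_0}\le\eta/\sqrt{\nu_1}.$$
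A band and an interval define a trapezoid in the $(\alpha,\beta)$ plane. For each trapezoid that contains a point arising from counts with $a+b\le N$, let $g$ be the minimum of the Beta densities, with respect to $\mu$, at its four corners. The logarithm of a Beta density is concave in $(\alpha,\beta)$. This gives property 1, and with (1) it gives the bound on $\sup g$.

The Hessian $H$ of the logarithm of the Beta function satisfies
$$\delta^{\mathsf T}H\delta=\delta_1^2\psi'(\alpha)+\delta_2^2\psi'(\beta)-(\delta_1+\delta_2)^2\psi'(\nu),$$
where the trigamma function obeys $1/z\le\psi'(z)\le1/z+1/z^2$. By Taylor's theorem and Pinsker's inequality, the total variation distance between the two ends of a side $\delta$ is at most $\frac12\max\sqrt{\delta^{\mathsf T}H\delta}$, the maximum being taken along the side.

On a side with $p$ fixed, $\delta=\eta'(\alpha,\beta)$ with $\eta'\le\eta$, so $\delta^{\mathsf T}H\delta\le2\eta^2$. On the side $\nu=\nu_1$, we have $\beta\ge\alpha\ge\nu_1p_0\ge1/2$ and $p_1-p_0\le3\eta\sqrt{p_0/\nu_1}$, so
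$$\delta^{\mathsf T}H\delta\le6\nu_1(p_1-p_0)^2/p_0\le54\eta^2.$$
These three sides form a path through the corner densities $F_1,\dots,F_4$. Since $g\ge F_1-\sum_{i=1}^3(F_i-F_{i+1})^+$, we get $\int g\,d\mu\ge1-6\eta$.

Finally, $g\le f_{a,b}$ for some counts in its trapezoid. By (1) and (2), $f_{a,b}$ has mass at most $1/4$ outside a set of measure $C/\sqrt{\nu_1}$. Since $\int g\,d\mu\ge1/2$, it follows that $\sup g\ge c\sqrt{\nu_1}$. Each band therefore contributes $O(1/\eta)$ to the sum in property 3. ∎

**Theorem 1.** *Every tree with $K$ states satisfies*
$$\Delta(\mathcal S,N)\le2\log K+\log\log N+\log\log(K\log N)+C.$$

*Proof.* Apply Lemma 1 with $\eta=1/(12K)$, and consider all products $g(\theta)=\prod_sg_s(\theta_s)$ with $g_s\in\mathcal G$. For every $x$, the function $P_\theta(x)/Q(x)$ dominates one such product. The products satisfy
$$\int g\,d\mu\ge\frac12,\qquad \sup g\le F:=(C\sqrt N)^K,\qquad\sum_g\frac1{\sup g}\le Z:=(CK^2\log N)^K.$$

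Draw a Poisson process on $(0,1)^K\times[\frac14,F]$ with intensity $\lambda\,d\mu\,dt$, where $\lambda=4\ln Z$. For each of its points $(\theta,t)$, put $(\theta,1/t)$ in the list. The expected mass is $\lambda\ln(4F)$.

A point with $t\le g(\theta)$ serves every input whose ratio dominates $g$. The region $\frac14\le t\le g(\theta)$ has $d\mu\,dt$ measure at least $1/4$. It is therefore empty with probability at most $e^{-\lambda/4}=1/Z$. Whenever it is empty, add a point $\theta$ with $g(\theta)\ge\frac12\sup g$ and give it weight $2/\sup g$. These additions have expected mass at most 2.

The list now serves every input. For some outcome its mass is at most
$$4\ln Z\,\ln(4F)+2\le CK^2\log N\,\log(K\log N).\qquad∎$$

### C. An explicit quantizer

The preceding codebook is too large to search. An efficient substitute comes from the following theorem of Niederreiter and Xing [15], which asserts the existence of digital $(t,m)$-sequences in base 2 with $t=O(m)$.

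*For every $m$ there are an integer $t\le Cm$ and infinite binary matrices $G_1,\dots,G_m$ with this property. Whenever $e_1+\dots+e_m=e$, the first $e_s$ rows of all the $G_s$, restricted to the first $e+t$ columns, are together linearly independent over $\mathbb F_2$.*

**Theorem 2.** *Every tree with $K$ states has an explicit quantizer with penalty at most $\log\log N+CK$. Given the matrices, which do not depend on the input, its index is computed and decoded in $O(K\log^3N)$ operations on words of $O(\log N)$ bits.*

*Proof.* Divide the states into $\lceil K/m\rceil$ groups of size at most $m=\min\{K,\lceil\log\log N\rceil\}$.

For each state in a group, form a target string of $e_s=\ell(n_s)+2$ bits. It consists of the index of the bin containing $\hat\phi_s$, followed by $01$. Let $e=\sum_se_s$. By linear independence, there is a vector $z\in\mathbb F_2^{e+t}$ such that each $G_sz$ begins with its target. The encoder sends $e$ in a field of $\log m+\log\log N+C$ bits, and then sends $z$.

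The decoder reads the first $\ell(N)+2$ bits of $G_sz$ as the binary expansion of $2\phi_s/\pi$. It does not know which of these bits were prescribed. Nevertheless, $\phi_s$ lies in the middle half of the correct bin. By (4), the group contributes at most $\log\log N+Cm$ to the penalty. Summing over the groups gives the stated bound.

Each group requires Gaussian elimination on a system of size $O(m\log N)$. This takes $O(m^3\log^2N)=O(\log^3N)$ word operations. ∎

The groups can be divided among the $B$ parallel units. PTP-MDL has $K\le N/B$, so it keeps its $O(N/B)$ running time whenever $\log^3N\le B\le N/\log^3N$.

## IV. Lower Bounds

### A. Covering by unequal balls

Locally, a point of a list serves the inputs whose estimates lie in a ball, and a larger weight gives a larger ball. We therefore need a covering bound that allows arbitrary radii. To compare different populations, we also need the bound to be carried by balls whose squared radius is $k+O(\sqrt k)$ in dimension $k$. Define
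$$\tau_k=(k+1)\Bigl(1+\frac3k\Bigr)^{-k/2}\sigma_k,\qquad\gamma(u)=\frac1{1+(u-k)^2/k}.$$
By Stirling's formula, $\tau_k\sim\sqrt\pi\,(k/e)^{3/2}$.

**Lemma 2.** *Suppose that finitely many closed balls in $\mathbb R^k$, with squared radii $u_j$, cover a rectangular box of volume $V$. Then*
$$(2\pi)^{k/2}\sum_je^{u_j/2}\ge\tau_kV \tag{5}$$
*and*
$$(2\pi)^{k/2}\sum_j\gamma(u_j)\,e^{u_j/2}\ge c\,\tau_kV. \tag{6}$$

*Proof.* Tile space by translates of the box and repeat the balls periodically. Among concentric balls keep one of largest radius. Denote the centers by $y_j$.

The dual of the power diagram [17] tiles space by convex polytopes. Each is the convex hull of the centers that minimize $|o-y_j|^2-u_j$ at some point $o$. Since $o$ is covered, this minimum is nonpositive, so all the corresponding balls contain $o$. Triangulate each polytope using its own vertices.

**One simplex:** Consider a simplex $T$ with vertices $y_0,\dots,y_k$, and put its centroid at the origin. Then
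$$\Sigma:=\sum_i|y_i|^2\le\sum_i|y_i-o|^2\le\sum_iu_i.$$
Let $\alpha_i$ be the fraction of the full solid angle that $T$ occupies at $y_i$. Let $Y_i$ be uniform on the facet opposite $y_i$, and let $\omega_k$ be the volume of the unit ball. Rescaling each ray from $y_i$ to unit length, and then using Jensen's inequality, gives
$$\alpha_i\omega_k=|T|\;\mathbb E|Y_i-y_i|^{-k}\ge|T|\,\bigl(\mathbb E|Y_i-y_i|^2\bigr)^{-k/2}.$$
The $k$ barycentric coordinates of $Y_i$ have means $1/k$ and second moments $(1+\delta_{jl})/(k(k+1))$. Therefore
$$\mathbb E|Y_i-y_i|^2=\Bigl(1+\frac2k\Bigr)|y_i|^2+\frac{\Sigma}{k(k+1)}.$$
Write this quantity as $(1+3/k)z_i$. Then $\sum_iz_i=\Sigma$, so the numbers $\delta_i=(u_i-z_i)/2$ have a nonnegative sum. Substituting $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$ yields
$$\alpha_i(2\pi)^{k/2}e^{u_i/2}\ge\frac{\tau_k|T|}{k+1}\,e^{\delta_i}e^{E(z_i)},\qquad E(z)=\frac k2\Bigl(\frac zk-1-\ln\frac zk\Bigr). \tag{7}$$
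Since $E\ge0$ and $e^{\delta_i}\ge1+\delta_i$, the left sides of (7) sum to at least $\tau_k|T|$.

**The weighted sum:** Put $\rho=|z_i-k|/\sqrt k$. The inequality $r-1-\ln r\ge(r-1)^2/(2\max(1,r))$ gives $E(z_i)\ge\rho^2/(4(1+\rho))$. Hence $e^{E(z_i)}\ge c(1+\rho^2)$. We also have
$$1/\gamma(u_i)\le8(1+\delta_i^2)(1+\rho^2),\qquad 6e^{\delta_i}\ge(1+\delta_i)(1+\delta_i^2).$$
Together these give $\gamma(u_i)e^{\delta_i}e^{E(z_i)}\ge c(1+\delta_i)$. Thus the left sides of (7), weighted by $\gamma(u_i)$, sum to at least $c\tau_k|T|$.

**All simplices:** The fractions $\alpha_i$ at any one center sum to at most 1. The simplices have bounded diameter. Sum the two bounds over the simplices inside an array of $M^k$ boxes, divide by $M^k$, and let $M\to\infty$. This proves (5) and (6). ∎

### B. Trees whose parameters do not reveal their populations

Start from the tree $\mathcal S_0=\{0,11,101,001\}$ in Figure 1 of [1]. For $m\ge0$, let $\mathcal S_m$ consist of:

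- the three *outer* states $0$, $11$, and $101$;
- the $k=2^m$ *inner* states $z001$, where $z\in\{01,11\}^m$;
- the $k-1$ states $0z001$, where $z\in\{01,11\}^i$ and $0\le i<m$, which complete the tree.

This tree has $2k+2$ states and depth $2m+3$. In the next two lemmas, $k\le N^{1/25}$ and $N$ exceeds an absolute constant.

Call a list in $[0,1]^k$ *flexible* if
$$\max_jv_j\prod_{s=1}^kf_{a_s,b_s}(\theta_s^j)\ge1\quad\text{whenever all }a_s+b_s\le N^{1/3}.$$

**Lemma 3.** *If $\mathcal S_m$ has a quantizer with penalty $\log A$, then there is a flexible list in $[0,1]^k$ of mass at most $CA$. If the quantizer is scalar with $L$ levels, so is the list.*

*Proof.* We build inputs in two parts.

The first part has length $\lfloor\sqrt N\rfloor$. It is a concatenation of words $z001a1$, with $z\in\{01,11\}^m$ and $a\in\{0,1\}$, padded with ones. The string $001$ occurs only in the displayed places. Each word thus adds one to the count of symbol $a$ in state $z001$, and otherwise visits only outer states. Since $kN^{1/3}(2m+5)=o(\sqrt N)$, all inner counts with populations at most $N^{1/3}$ can be realized.

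The second part is $1^{i_1}(011)^{i_2}(01)^{i_3}0^{i_4}$. It contains no $001$. Up to $O(1)$, it contributes
$$(n_{11}^1,n_{11}^0)=(i_1,i_2),\qquad(n_{101}^1,n_{101}^0)=(i_2,i_3),\qquad(n_0^1,n_0^0)=(i_2+i_3,i_4).$$
The three ratios can be prescribed independently. So for each $\zeta\in[\pi/6,\pi/3]^3$, we can choose exponents of order $N$ that give total length $N$ and put the outer estimates $\hat\phi$ within $O(N^{-1/2})$ of $\zeta$, whatever the first part is.

By (1) and (2), the outer factors of $P_\theta(x)/Q(x)$ then have product at most
$$W_\zeta(\theta)=CN^{3/2}\exp\bigl(-cN|\phi_{\rm outer}-\zeta|^2\bigr).$$
The unvisited states contribute the factor 1. Hence the inner coordinates of the points $\theta^j$, with weights $Aw_jW_\zeta(\theta^j)$, form a flexible list.

For every $\theta$, the average of $W_\zeta(\theta)$ over $\zeta$ is at most $C$. Some $\zeta$ therefore gives mass at most $CA$. Finally, merge points with equal inner coordinates by adding their weights. For a scalar quantizer, the merged weight is a constant times $\prod_{s\text{ inner}}w_s(\theta_s)$. ∎

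**Lemma 4.** *Consider a flexible list in $[0,1]^k$ of mass at most $N$, and an integer $n\in[N^{1/4},N^{1/3}]$. Put*
$$u_j(n)=2\ln(2v_j)+k\ln(\pi n/2). \tag{8}$$
*The finitely many balls with centers $2\sqrt n\,\phi^j$ and squared radii $u_j(n)\ge0$ cover a cube of volume at least $\frac12(\pi^2n)^{k/2}$.*

*Proof.* Let $\phi\in[\frac\pi{8k},\frac\pi2-\frac\pi{8k}]^k$. This cube has at least half the volume of $[0,\pi/2]^k$. Take $a_s=\lfloor n\sin^2\phi_s\rfloor$ and $b_s=n-a_s$. All these counts are at least $cn/k^2$, and $|\hat\phi-\phi|\le Ck^{3/2}/n$.

Let point $j$ serve these counts. Since $v_j\le N$, (1) and (2) give
$$|\phi^j-\hat\phi|\le\varepsilon:=C\sqrt{k\ln N/n}.$$
Applying (1) and (3) in each coordinate, we get
$$1\le v_j(\pi n/2)^{k/2}\exp\Bigl(-2n|\phi^j-\phi|^2+O\bigl(k^3/n+nk\varepsilon^3+k^{3/2}\varepsilon\bigr)\Bigr).$$
The error term is $O(k^{5/2}\ln^{3/2}N/\sqrt n)$, which tends to zero uniformly. Thus $4n|\phi^j-\phi|^2\le u_j(n)$. ∎

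**Theorem 3.** *If $4\le K\le N^{1/25}$, there is a tree $\mathcal S$ with at most $K$ states and depth at most $2\log K+1$ such that*
$$\Delta(\mathcal S,N)\ge2\log K+\log\log N-C.$$

*Proof.* Since $\Delta\ge0$, we may assume that $N$ is large. Take the largest $\mathcal S_m$ with at most $K$ states, so that $k\ge K/6$. By Lemma 3, it suffices to show that every flexible list has mass $A\ge ck^2\ln N$. This is clear if $A>N$.

Otherwise apply (6) to the covering in Lemma 4. By (8), $(2\pi)^{k/2}e^{u_j(n)/2}=2v_j(\pi^2n)^{k/2}$. Therefore
$$\sum_jv_j\,\gamma(u_j(n))\ge ck^{3/2}\qquad\text{for every integer }n\in[N^{1/4},N^{1/3}]. \tag{9}$$
Choose at least $c\sqrt k\ln N$ such integers whose natural logarithms are at least $k^{-1/2}$ apart. For fixed $j$, the values $u_j(n)$ are then at least $\sqrt k$ apart, so
$$\sum_n\gamma(u_j(n))\le2\sum_{i\ge0}\frac1{1+i^2}<5.$$
Summing (9) over the chosen $n$ gives $5A\ge ck^2\ln N$. ∎

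In particular, Theorems 2 and 3 give $\Delta(\mathcal S_0,N)=\log\log N+O(1)$.

### C. Multi-level scalar quantizers

A vector quantizer pays the $\log\log N$ term once. A scalar quantizer pays it in every inner state.

**Theorem 4.** *Let $k=2^m\le N^{1/25}$. Every scalar quantizer with $L$ levels for $\mathcal S_m$ has penalty at least*
$$k\Bigl[\max\Bigl\{\log\log N,\ \frac{\log N}{48L}\Bigr\}-C\Bigr].$$
*Conversely, every tree with $K$ states has a scalar quantizer with $L$ levels and penalty at most $K\bigl[\frac{\log N}{2L}+\log L+C\bigr]$.*

There is no need to use more than $\log N$ levels in the upper bound, so the two bounds have the same order for large $N$.

*Proof.* We may again assume that $N$ is large. Lemma 3 gives a flexible list that is a product of $k$ one-dimensional lists. The counts of different states can be chosen independently. We may therefore rescale the factors, keeping their product fixed, so that each factor is flexible. Masses multiply, so it suffices to bound the mass $A$ of one factor. We may assume $A\le N$.

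The proof of Theorem 3 in dimension one gives $A\ge c\ln N$.

For the other term, the intervals of Lemma 4 in dimension one have total length at least $\frac\pi2\sqrt n$. By (8), this says that
$$\sum_{j:\,u_j(n)\ge0}v_j\sqrt{u_j(n)}\,e^{-u_j(n)/2}\ge c.$$
So for each $n$, some $j$ has $0\le u_j(n)\le4\ln A+C$. For each of the $L$ values of $v_j$, this confines $\ln n$ to an interval of length $4\ln A+C$. These intervals contain $\ln n$ for every integer $n\in[N^{1/4},N^{1/3}]$. After enlarging $C$, we get $L(4\ln A+C)\ge\frac1{12}\ln N$.

For the converse, let $\lambda=\lceil\ell(N)/L\rceil$, and use the bin centers for $2^\lambda,2^{2\lambda},\dots,2^{L\lambda}$ bins. State $s$ names the first of these levels with at least $2^{\ell(n_s)}$ bins, and then names its bin. This takes at most $\log L+\ell(n_s)+\lambda$ bits, and (4) completes the proof. ∎

### D. Fixed trees and Rissanen's bound

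Now fix $\mathcal S$, of depth $D$, and let $N\to\infty$. Constants in this subsection may depend on $\mathcal S$.

For $\phi$ in the open cube, let $q_s(\phi)>0$ be the stationary probability of state $s$. In angle coordinates the Fisher information is $\operatorname{diag}(4q_s)$. Put $J(\phi)=\prod_s2\sqrt{q_s(\phi)}$. Rissanen's expression [5] for the coding length is $-\log R(x)$, where
$$R(x)=P_{\hat\theta}(x)\,\frac{(2\pi/N)^{K/2}}{\int J\,d\phi}.$$
Define $\Delta_R$ like $\Delta$, with $R$ in place of $Q$. It is the least amount by which the worst-case redundancy of a two-pass code exceeds Rissanen's bound.

Let $\vartheta_K$ be the least density of a covering of $\mathbb R^K$ by equal balls. Rogers [11] proved that $\vartheta_K\le K\ln K+K\ln\ln K+5K$ for $K\ge3$.

**Theorem 5.** *Every fixed tree with $K$ states satisfies*
$$\liminf_{N\to\infty}\Delta(\mathcal S,N)\ge\log\tau_K.$$
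*If the tree is full, then also*
$$\limsup_{N\to\infty}\Delta(\mathcal S,N)\le\log(\vartheta_K\sigma_K).$$
*Both statements also hold for $\Delta_R$.*

As functions of $K\ge2$, the lower bound is $\frac32\log K-O(1)$, and the upper bound is at most $\frac32\log K+\log\log K+O(1)$.

*Proof.* Let $\Lambda$ stand for $Q$ or $R$, and define serving with respect to $\Lambda$.

**Regular inputs:** Let $\phi$ range over a compact subset of the open cube. Call $x$ *regular at $\phi$* if, uniformly over that subset,
$$n_s^1=Nq_s\theta_s+O(1),\qquad n_s^0=Nq_s(1-\theta_s)+O(1).$$
Such inputs exist for every $\phi$. Decompose the stationary edge flow on the order-$D$ de Bruijn graph into simple cycles, multiply by $N$, and round the multiplicities down. For large $N$ the resulting multigraph is balanced and connected. Follow an Euler circuit from $1^D$, and pad with $O(1)$ symbols.

For a regular input, (1) and the definition of $R$ give
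$$\frac{\Lambda(x)}{P_{\hat\theta}(x)}=(1+o(1))\Bigl(\frac{2\pi}N\Bigr)^{K/2}\frac{h(\phi)}{J(\phi)}. \tag{10}$$
Here $h$ is a probability density: $h=(2/\pi)^K$ for $Q$, and $h=J/\int J$ for $R$. If $|\phi'-\phi|=O(\sqrt{\log N/N})$, then (3) gives
$$\frac{P_{\theta'}(x)}{P_{\hat\theta}(x)}=(1+o(1))\exp\Bigl(-2N\sum_sq_s(\phi)(\phi'_s-\phi_s)^2\Bigr). \tag{11}$$

Fix $\epsilon>0$. Let $U$ be a closed cube on which $h$ and every $q_s$ vary by a factor of at most $1+\epsilon$. Denote their minima by $h_U$ and $q_{s,U}$, and put
$$J_U=\prod_s2\sqrt{q_{s,U}},\qquad b_U=(2\pi/N)^{K/2}h_U/J_U.$$
The coordinates $y_s=2\sqrt{Nq_{s,U}}\,\phi_s$ turn $U$ into a box of volume $V_U=N^{K/2}J_U|U|$.

**Lower bound:** Choose finitely many disjoint cubes of this kind with total $h$-mass at least $1-\epsilon$. We need only consider lists of bounded mass. By (2) and (10), a point that serves an input regular at $\phi\in U$ lies within $O(\sqrt{\log N/N})$ of $\phi$. For large $N$, different cubes therefore use different points.

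By (10) and (11), the box of $U$ is covered by balls around its points, with squared radii given by $e^{u_j/2}=(1+C\epsilon)v_j/b_U$. By (5), these points have mass at least
$$\frac{\tau_KV_Ub_U}{(1+C\epsilon)(2\pi)^{K/2}}=\frac{\tau_Kh_U|U|}{1+C\epsilon}.$$
Sum over $U$ and let $\epsilon\to0$.

**Upper bound, interior inputs:** Let the tree be full, fix $\delta>0$, and suppose that $\hat\phi\in\Phi=[\delta,\frac\pi2-\delta]^K$. Let $T$ be the transition matrix defined by $\hat\theta$. Conservation of flow shows that the population vector satisfies $\mathbf nT=\mathbf n+O(1)$. The entries of $T^D$ are bounded below in terms of $\delta$, so $T^D$ contracts zero-sum vectors uniformly. Hence $\mathbf n=Nq(\hat\phi)+O_\delta(1)$, and $x$ is regular at $\hat\phi$.

Partition $\Phi$ into cubes $U$ as above. Cover the box of each $U$ by $(\vartheta_K+o(1))V_U/(\omega_KK^{K/2})$ balls of radius $\sqrt K$. Give each center the weight $(1+C\epsilon)e^{K/2}b_U$. By (10) and (11), these points serve all interior inputs. Their total mass is at most $(1+C\epsilon)\vartheta_K\sigma_K+o(1)$.

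**Upper bound, remaining inputs:** Suppose that $\hat\phi\notin\Phi$. Let $X(x)$ be the product of the bins containing the $\hat\phi_s$, with $2^{\ell(n_s)}$ bins in coordinate $s$. Add the center of each distinct box $X$ arising in this way, with weight $C\mu(X)$. By (4), and because (1) gives $R\le CQ$, this center serves $x$. The added mass is $C$ times the $\mu$-average number of boxes that contain a point.

Suppose that $\phi\in X(x)$ is at distance $\xi>0$ from the boundary of $[0,\pi/2]^K$. If $n_s+1\ge(\pi/\xi)^2$, then $\hat\phi_s$ is at least $\xi/2$ from both endpoints, so both counts of $s$ are at least $c\xi^2n_s$. Each successor $s'$ of $s$ then satisfies
$$n_{s'}+1\ge c\xi^2(n_s+1).$$
The same inequality is trivial if $n_s+1<(\pi/\xi)^2$. Some population is at least $N/K$, and any state leads to any other in $D$ steps. Consequently,
$$n_s+1\ge(c\xi^2)^DN/K\qquad\text{for all }s.$$

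Each $\ell(n_s)$ thus has $O(\log(2/\xi))$ possible values, and $\phi$ lies in $O(\log^K(2/\xi))$ boxes. Moreover, if $\xi\ge2\delta$ and $N$ is large, all the bins are narrower than $\delta$, which contradicts $\hat\phi\notin\Phi$. The added mass is therefore at most
$$C\int_{\xi<2\delta}\log^K(2/\xi)\,d\mu,$$
with $C$ independent of $\delta$. This tends to zero with $\delta$. Let $N\to\infty$, then $\epsilon\to0$, and then $\delta\to0$. ∎

Every tree source of depth at most $D$ is a point in the parameter cube of the full tree. For fixed $D$, the lower bound with $K=2^D$ therefore also applies to encoders that prune the tree before quantizing.

## V. Numerical Results

Table I evaluates the formulas of Theorem 5. The upper bounds use the covering densities of the lattices $A_K^*$ for $K\le16$ [18], and Rogers' bound for $K=1024$.

**Table I.** Asymptotic penalty in bits for a full tree with $K$ states.

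| $K$ | Earlier lower bound $\log\sigma_K$ | Lower bound $\log\tau_K$ | Upper bound | 1.047 bits per state |
|---:|---:|---:|---:|---:|
| 1 | 1.05 | 1.05 | 1.05 | 1.05 |
| 2 | 1.44 | 1.71 | 1.72 | 2.09 |
| 4 | 1.89 | 2.59 | 2.71 | 4.19 |
| 16 | 2.84 | 4.94 | 6.78 | 16.75 |
| 1024 | 5.83 | 13.67 | 19.62 | 1072 |

For $K=1$, both bounds equal $\frac12\log(\pi e/2)\approx1.047$, so the constant used in [1] is optimal for a single state. For large $K$, vector quantization removes almost all of the loss per state. What remains is asymptotically three times the earlier lower bound.

## VI. Conclusion

A two-pass encoder can adapt its resolution to every context population without describing the populations. For $4\le K\le N^{1/25}$, the optimal penalty on the worst tree with at most $K$ states is $\log(K^2\log N)$, up to an additive $\log\log(K\log N)+O(1)$. Multi-level scalar quantizers cannot approach this value when $K$ is large. For Markov chains of fixed order, the optimal asymptotic penalty is $\frac32\log K+O(\log\log K)$.

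These results have three limitations. First, Theorems 3 and 4 concern quantization for a given tree. Their hard inputs are atypical for that tree, and an encoder that selects another tree may compress them better. Second, the $\log\log K$ gap in Theorem 5 is the gap between the classical covering bounds of [11] and [12], and we do not close it. Third, our efficient quantizer still loses a constant number of bits per state. We do not know whether the penalty of Theorem 1 can be attained in polynomial time.
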